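\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ld}{L^\dagger}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{On the transient loss of positivity of\\ Laplacian pseudoinverse flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $L$ is the Laplacian of a strongly connected, weight balanced digraph with nonnegative weights, then $e^{-t\Ld}$ is known to become positive for large $t$. We determine, up to absolute constants, how negative it can be before that. On $n$ nodes, the worst value of $\sup_t\norm{e^{-t\Ld}}_\infty$ has order $n^{1/4}$ for such digraphs, and order $(\log n)^{1/4}$ for undirected graphs. The upper bounds hold for all topologies and weights in these classes. The orders are attained by the unweighted directed cycle and the unweighted binary tree. Nonnegativity cannot be relaxed: for normal signed Laplacians, the exponent exceeds $1/4$ as soon as $\sup_t\norm{e^{-tL}}_\infty$ may exceed $1$ by a fixed amount. The same two orders give the worst maximum norm growth of the Tustin (Crank--Nicolson) discretization of Laplacian flows with nonnegative weights.
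\end{abstract}

\section{INTRODUCTION}

On a graph with nonnegative weights, the Laplacian flow $\dot x=-Lx$ obeys a maximum principle: $e^{-tL}$ is stochastic, so no state leaves the interval spanned by the initial states. The Moore--Penrose pseudoinverse $\Ld$, from which effective resistances are computed \cite{KR}, does not inherit this property. For the directed cycle on four nodes, for example,
\[
\Ld=\frac18\begin{bmatrix}3&1&-1&-3\\-3&3&1&-1\\-1&-3&3&1\\1&-1&-3&3\end{bmatrix},
\]
and the $(1,2)$ entry of $e^{-t\Ld}$ is $\frac14[1-e^{-t/2}(1+2\sin\frac t2)]$. At $t=1$ it is about $-0.047$.

Fontan and Altafini \cite{FA21} showed that such negative entries are transient. Among weight balanced signed Laplacians, if $e^{-tL}$ is positive for large $t$ then so is $e^{-t\Ld}$. This theory was developed further in \cite{FA23}. Pseudoinverse flows with complex weights are studied in \cite{STA25,STA26}, and the associated resistance geometry in \cite{KS}. One may hope to strengthen the closure theorem of \cite{FA21} to an approximate maximum principle, valid at all times. The relevant quantity is the \emph{overshoot}
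\[
\mu(\Ld)=\sup_{t\ge0}\norm{e^{-t\Ld}}_\infty .
\]
For nonnegative weight balanced digraphs on $n$ nodes, \cite[Thm 4]{FA21} implies $\mu(\Ld)\le\sqrt n$. We are not aware of a better published bound.

Here we find how far this bound can be improved. For strongly connected, nonnegative, weight balanced digraphs the worst overshoot has order $n^{1/4}$ (Theorem~\ref{thm:dir}). For connected, nonnegative, undirected graphs it has order $(\log n)^{1/4}$ (Theorem~\ref{thm:undir}), so no dimension-free maximum principle holds even for unweighted trees of maximum degree three. For the normal signed Laplacians of \cite{FA21}, a bound $\mu(L)\le1+\delta$ with any $\delta>0$ already permits an exponent above $1/4$, and large $\delta$ permits exponents arbitrarily close to $1/2$ (Theorem~\ref{thm:signed}). An application to time discretization is given in Theorem~\ref{thm:tustin}.

The closest earlier work concerns the inverse generator problem of deLaubenfels \cite{dL}, which asks whether the inverse of the generator of a bounded semigroup again generates one. On Banach spaces the answer is negative \cite{Kom,Zw,GZT}. The mechanism, an oscillating Bessel kernel acting on a shift, is classical, and our lower bound for the cycle is an adaptation of it. The main contribution of this paper is the matching upper bound: no choice of topology and weights does worse than the cycle by more than a constant factor. To prove it, we use effective resistances to show that every weight balanced nonnegative Laplacian is sectorial on a subspace of small codimension. We turn this into an integral estimate for the resolvent, which we insert into a reproducing formula of Batty, Gomilko and Tomilov \cite{BGT21,BGT23}.

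\section{PRELIMINARIES}

\subsection{Notation}
Vector norms and induced matrix norms are written $\norm{\cdot}_p$, with $\norm{\cdot}=\norm{\cdot}_2$. In particular $\norm{X}_\infty$ is the largest absolute row sum of $X$. The range of $X$ is $\mathcal R(X)$, and $X_s=(X+X^T)/2$. We put $J=\1\1^T/n$ and write $\ii$ for the imaginary unit. Throughout, $n\ge2$. The letters $c,C$ denote positive constants which may change from line to line, and which are absolute unless stated otherwise.

\subsection{Graphs and Laplacians}
A digraph $\G(A)$ with real adjacency matrix $A=[a_{jk}]$ of zero diagonal has the signed Laplacian $L=\diag(A\1)-A$. Every real matrix with zero row sums is of this form. The digraph is \emph{nonnegative} if $A\ge0$, \emph{undirected} if $A=A^T$, and \emph{weight balanced} if $L^T\1=0$.

Suppose $\G(A)$ is nonnegative and strongly connected. For $s>0$, $e^{-sL}$ is the positive transition matrix of the Markov chain with jump rates $a_{jk}$. Let $\xi$ be its stationary distribution. Every $g\in\C^n$ splits as
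\begin{equation}\label{eq:split}
g=(\xi^Tg)\1+g_0,\quad g_0\in\mathcal R(L),\quad \norm{g_0}_\infty\le2\norm g_\infty .
\end{equation}
The restriction $\bar L$ of $L$ to $\mathcal R(L)$ has its spectrum in the open right half-plane. Under weight balance, $\mathcal R(L)=\1^\perp$, $\Ld\1=0$, and $\Ld$ acts as $\bar L^{-1}$ on $\1^\perp$.

\subsection{Eventual exponential positivity and overshoot}
The matrix $-L$ is \emph{eventually exponentially positive} if $e^{-tL}>0$ for all large $t$ \cite{NT}.

\begin{definition}
The overshoot of a signed Laplacian $L$ is $\mu(L)=\sup_{t\ge0}\norm{e^{-tL}}_\infty$.
\end{definition}

Since the rows of $e^{-tL}$ sum to one,
\[
\inf_{t\ge0}\ \min_{x\in[0,1]^n}\ \min_j\ [e^{-tL}x]_j=-\frac{\mu(L)-1}{2}.
\]
Hence $\mu(L)\ge1$, with equality exactly for nonnegative digraphs. Unlike the time at which positivity sets in, $\mu$ does not change when all weights are multiplied by a positive number.

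\subsection{Effective resistance for undirected networks}
Let $S$ be the Laplacian of a connected, nonnegative, undirected graph. The effective resistance $R_{uv}=(e_u-e_v)^TS^\dagger(e_u-e_v)$ is a metric on the nodes \cite{KR}. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:res}
|x_u-x_v|^2\le R_{uv}\,x^*Sx\qquad\forall x\in\C^n .
\end{equation}

\section{OVERSHOOT OF LAPLACIAN PSEUDOINVERSES}

We treat in turn nonnegative digraphs, nonnegative undirected graphs and signed digraphs.

\subsection{Directed nonnegative network case}

\begin{theorem}\label{thm:dir}
There are absolute constants $c,C>0$ such that, for every $n\ge2$:
\begin{enumerate}[label=(\roman*)]
\item every strongly connected, nonnegative, weight balanced digraph on $n$ nodes satisfies $\mu(\Ld)\le Cn^{1/4}$;
\item the unweighted directed cycle on $n$ nodes satisfies $\mu(\Ld)\ge cn^{1/4}$.
\end{enumerate}
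\end{theorem}

Four auxiliary results precede the proof. The first is related to the theorem of Dmitriev and Dynkin \cite{DD}, by which the Laplacian eigenvalues of a nonnegative digraph satisfy $|\lambda|\le Cn\re\lambda$. We need a smaller factor, for the quadratic form, and can afford to discard some dimensions.

\begin{lemma}\label{lem:sector}
Let $M$ be the Laplacian of a strongly connected, nonnegative, weight balanced digraph on $n$ nodes. For every integer $\ell\ge1$ there is a subspace of $\C^n$, of codimension at most $3n/\ell$, on which
\[
|x^*Mx|\le3\ell\,\re(x^*Mx).
\]
\end{lemma}

\begin{proof}
The weights form a circulation, so $M=\sum_\gamma c_\gamma M_\gamma$, where $c_\gamma>0$ and $M_\gamma$ is the Laplacian of an unweighted simple directed cycle $\gamma=(v_1,\dots,v_m)$. With cyclic indices, put $\mathcal E_\gamma=\sum_k|x_{v_k}-x_{v_{k+1}}|^2$. Then
\begin{equation}\label{eq:energy}
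\sum_\gamma c_\gamma\mathcal E_\gamma=2\re(x^*Mx)=2x^*M_sx .
\end{equation}
For any $a\in\C$ we have $x^*M_\gamma x=\sum_k(\bar x_{v_k}-\bar a)(x_{v_k}-x_{v_{k+1}})$, and therefore
\[
|x^*M_\gamma x|\le\frac\ell2\mathcal E_\gamma+\frac1{2\ell}\sum_k|x_{v_k}-a|^2 .
\]
If $m\le\ell$, take $a=x_{v_1}$, so that the last sum is at most $\ell^2\mathcal E_\gamma$. If $m>\ell$, call $\gamma$ \emph{long} and take $a=0$. Summing over the cycles,
\begin{equation}\label{eq:MD}
|x^*Mx|\le2\ell\,x^*M_sx+\frac1{2\ell}x^*Dx,
\end{equation}
where $D=\diag(d_v)$ and $d_v$ is the sum of $c_\gamma$ over the long cycles through $v$. If $\ell\ge n$ then $D=0$ and we are done, so assume $\ell<n$.

Let $R$ be the effective resistance of $M_s$. We select a density net for this metric, as in \cite{CDG}. Let $r_v$ be the least radius for which the closed ball around $v$ contains at least $\ell$ nodes. Scan the nodes in order of nondecreasing $r_v$, and keep a node if its ball is disjoint from the balls of those kept earlier. The set $\mathcal Z$ of kept nodes has at most $n/\ell$ elements, and every $v$ is within distance $2r_v$ of $\mathcal Z$.

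On a long cycle the nodes $v_k,\dots,v_{k+\ell-1}$ are distinct. By the triangle inequality, $r_{v_k}\le\sum_{j=k}^{k+\ell-2}R_{v_jv_{j+1}}$. Hence
\begin{align*}
\sum_vd_vr_v&\le\ell\sum_\gamma c_\gamma\sum_kR_{v_kv_{k+1}}\\
&=2\ell\tr\bigl((M_s)^\dagger M_s\bigr)\le2\ell n .
\end{align*}
The equality, which is Foster's identity, follows from \eqref{eq:energy}.

On $\mathcal U=\{x:x_z=0\ \forall z\in\mathcal Z\}$ the form $x^*M_sx$ is positive definite. Choose a basis $u_1,u_2,\dots$ of $\mathcal U$ which is orthonormal for this form and diagonalizes $x^*Dx$. By \eqref{eq:res}, the functional $x\mapsto x_v$ has squared norm at most $2r_v$ on $\mathcal U$, i.e., $\sum_j|[u_j]_v|^2\le2r_v$. It follows that $\sum_ju_j^*Du_j\le4\ell n$, so at most $2n/\ell$ of the $u_j$ have $u_j^*Du_j>2\ell^2$. The others span a subspace of codimension at most $3n/\ell$ on which $x^*Dx\le2\ell^2x^*M_sx$. Now apply \eqref{eq:MD}.
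\end{proof}

Given a node $o$ and a vector $g$ with $\norm g_\infty\le1$, define
\[
\Phi_L(y)=e_o^T\bigl(L+(1+\ii y)I\bigr)^{-4}g,\qquad y\in\R .
\]
The next estimate does not require weight balance.

\begin{proposition}\label{prop:resolvent}
Let $L$ be the Laplacian of a strongly connected nonnegative digraph on $n$ nodes. For all such $o,g$ and all $N>0$,
\begin{align}
\int_{|y|\le N}|\Phi_L(y)|\,dy&\le C\sqrt N,\label{eq:low}\\
\int_{|y|\ge N}|\Phi_L(y)|\,dy&\le C\sqrt{n/N}.\label{eq:high}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: an inner product adapted to $o$.}
The vector $w^T=e_o^T(I+L)^{-1}=\int_0^\infty e^{-s}e_o^Te^{-sL}ds$ is positive and sums to one. Let $W=\diag(w)$ and $Q(x)=x^*W(I+L)x$. Writing $|x|^2$ for the vector with entries $|x_j|^2$,
\[
2\re(\bar x_j[Lx]_j)=[L|x|^2]_j+\sum_ka_{jk}|x_j-x_k|^2 .
\]
Multiply by $w_j$, sum, and use $w^TL=e_o^T-w^T$. This gives
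\begin{equation}\label{eq:coercive}
2\re Q(x)\ge x^*Wx+|x_o|^2 .
\end{equation}
Put $B=W^{1/2}(I+L)W^{-1/2}$, $b=W^{-1/2}e_o$, $H=B_s$ and $G(y)=(B+\ii yI)^{-1}$. By \eqref{eq:coercive}, $2H\succeq I+bb^T$. If $z=G(y)u$, then
\[
\norm z^2+|b^Tz|^2\le2\re(z^*u)\le2\norm z\norm u\le\norm z^2+\norm u^2 .
\]
Thus $\norm{G(y)}\le2$ and $\norm{b^TG(y)}\le1$. Also $\norm{e^{-sB}}\le e^{-s/2}$, so Plancherel's theorem gives
\begin{equation}\label{eq:planch}
\int_\R\norm{G(y)u}^2dy\le2\pi\norm u^2,
\end{equation}
and the same for $G(y)^*$. Finally $\Phi_L(y)=b^TG(y)^4\tilde g$, where $\tilde g=W^{1/2}g$ has $\norm{\tilde g}\le1$. Hence
\begin{equation}\label{eq:Phi}
|\Phi_L(y)|\le\norm{G(y)}^2\,\norm{G(y)\tilde g}.
\end{equation}
Inequality \eqref{eq:low} follows from \eqref{eq:planch}, \eqref{eq:Phi} and Cauchy--Schwarz.

\emph{Step 2: a low rank splitting.}
The matrix $M=W(I+L)-we_o^T$ has zero row and column sums, and its off-diagonal entries do not exceed those of $WL$. Lemma~\ref{lem:sector} therefore applies to it. By \eqref{eq:coercive},
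\[
|Q(x)-x^*Mx|=|x^*w||x_o|\le(x^*Wx)^{1/2}|x_o|\le\re Q(x).
\]
So $\re(x^*Mx)\le2\re Q(x)$, and $|Q(x)|\le7\ell\re Q(x)$ on a subspace of codimension at most $3n/\ell$.

Write $T=H^{-1/2}BH^{-1/2}=I+\ii K$ with $K$ Hermitian. By the min-max principle, $K$ has at most $3n/\ell$ eigenvalues above $7\ell$ and at most $3n/\ell$ below $-7\ell$. For every integer $\ell\ge1$ we obtain
\begin{equation}\label{eq:T}
T=T_1+T_2,\quad\norm{T_1}\le8\ell,\quad\rank T_2\le6n/\ell .
\end{equation}

\emph{Step 3: the resolvent is rarely large at high frequency.}
For $\delta>0$ let $E=\{y:|y|\ge N,\ \norm{G(y)}>1/\delta\}$, a bounded set. We claim that its measure satisfies
\begin{equation}\label{eq:E}
|E|\le C\delta^3n/N .
\end{equation}
For $y\in E$ choose a unit vector $v_y$ such that $u_y=(B+\ii yI)v_y$ has $\norm{u_y}<\delta$. Taking the first suitable term of a fixed dense sequence makes the choice measurable. Define $X,U:L^2(E)\to\C^n$ by
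\[
X\phi=\int_E\phi(y)v_y\,dy,\qquad U\phi=\int_E\phi(y)u_y\,dy,
\]
and let $Z=H^{1/2}X$. Since $v_y^*Hv_y=\re(v_y^*u_y)\le\delta$, the Hilbert--Schmidt norms satisfy
\[
\norm X_{\rm HS}^2=|E|,\quad\norm U_{\rm HS}^2\le\delta^2|E|,\quad\norm Z_{\rm HS}^2\le\delta|E| .
\]
Moreover $(X^*z)(y)=u_y^*G(y)^*z$, so \eqref{eq:planch} for $G^*$ bounds the operator norm: $\norm X^2\le2\pi\delta^2$.

Let $\Theta$ be multiplication by $1/(\ii y)$ on $L^2(E)$, so that $\norm\Theta\le1/N$. From $\ii yv_y=u_y-Bv_y$ we get $X=(U-BX)\Theta$, and then
\[
X^*X=(X^*U-Z^*T_1Z)\Theta-Z^*T_2Z\Theta .
\]
By \eqref{eq:T}, the first term has trace norm at most $9\ell\delta|E|/N$, and the second has rank at most $6n/\ell$. Let $P$ be the orthogonal projector onto the range of the second term. Then
\begin{align*}
|E|&=\tr(PX^*X)+\tr\bigl((I-P)X^*X\bigr)\\
&\le12\pi\delta^2n/\ell+9\ell\delta|E|/N .
\end{align*}
If $N\ge18\delta$, the choice $\ell=\lfloor N/(18\delta)\rfloor$ makes the last term at most $|E|/2$ and proves \eqref{eq:E}. If $N<18\delta$, then \eqref{eq:E} follows from $|E|=\tr(X^*X)\le n\norm X^2\le2\pi\delta^2n$.

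\emph{Step 4.}
Since $\norm{G(y)}\le2$, using \eqref{eq:E} with $\delta=1/s$ gives
\[
\int_{|y|\ge N}\norm{G(y)}^4dy\le\int_0^24s^3\,\frac{Cn}{s^3N}\,ds=\frac{8Cn}N .
\]
With \eqref{eq:planch}, \eqref{eq:Phi} and Cauchy--Schwarz, this proves \eqref{eq:high}.
\end{proof}

We now pass from resolvents to other functions of $L$. Let $I_0=[-1,1]$ and $I_k=\{y:2^{k-1}<|y|\le2^k\}$ for $k\ge1$. For $f$ holomorphic on the open right half-plane and in a neighborhood of $\infty$, put
\[
V(f)=\sup_{k\ge0}\int_0^\infty\sup_{y\in I_k}\bigl|f'\bigl(x(1+\ii y)\bigr)\bigr|\,dx .
\]
We will use that $p_k\le1+y^2\le4p_k$ on $I_k$, where $p_k=\inf_{I_k}(1+y^2)\ge1$.

\begin{lemma}\label{lem:calculus}
Let $L$ be the Laplacian of a strongly connected nonnegative digraph. Suppose $\Lambda\ge1$ satisfies
\begin{equation}\label{eq:tail}
\int_{|y|\ge N}|\Phi_{L/x}(y)|\,dy\le\frac\Lambda{\sqrt N}
\end{equation}
for all $x,N>0$, all nodes $o$ and all $\norm g_\infty\le1$. Then, for $f$ as above and $g\in\mathcal R(L)$,
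\[
\norm{f(\bar L)g}_\infty\le\bigl(|f(\infty)|+CV(f)\sqrt\Lambda\bigr)\norm g_\infty .
\]
\end{lemma}

\begin{proof}
We first derive the case of the reproducing formula of \cite{BGT23} that we need. For $x>0$, $f'$ is bounded on $\re z\ge x$. Closing the contour to the right, Cauchy's formula gives
\[
\int_\R f'(x+\ii y)\bigl(\bar L+(x-\ii y)I\bigr)^{-4}dy=-\frac\pi3f^{(4)}(\bar L+2xI).
\]
Integration by parts gives
\[
f(\bar L)-f(\infty)I=\frac16\int_0^\infty s^3f^{(4)}(\bar L+sI)\,ds .
\]
Put $s=2x$ and replace $y$ by $xy$. For $g\in\mathcal R(L)$ with $\norm g_\infty\le1$ we get
\begin{multline*}
[f(\bar L)g]_o-f(\infty)g_o\\
=-\frac8\pi\int_0^\infty\!\!\int_\R f'\bigl(x(1+\ii y)\bigr)\Phi_{L/x}(-y)\,dy\,dx .
\end{multline*}
By \eqref{eq:low} and \eqref{eq:tail}, $\int_{I_k}|\Phi_{L/x}|\le C\min\{2^{k/2},\Lambda2^{-k/2}\}$ for every $x$. The modulus of the double integral is thus at most
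\[
CV(f)\sum_{k\ge0}\min\{2^{k/2},\Lambda2^{-k/2}\}\le CV(f)\sqrt\Lambda .\qedhere
\]
\end{proof}

The lower bounds for nonnegative graphs come from one criterion: the overshoot is large whenever the elapsed time can be read off the position of the Markov chain. The Bessel representation in its proof is standard, see \cite{Zw,GZT}.

\begin{lemma}\label{lem:clock}
Let $L$ be the Laplacian of a strongly connected, nonnegative, weight balanced digraph. Suppose there are a node $o$, numbers $\tau_j\ge0$ and $s_0>0$ with
\begin{equation}\label{eq:clock}
\sum_j[e^{-sL}]_{oj}\,|\tau_j-s|\le7\sqrt s\qquad\forall s\in(0,s_0].
\end{equation}
Then $\mu(\Ld)\ge cs_0^{1/4}$.
\end{lemma}

\begin{proof}
Write $\mu=\mu(\Ld)$ and let $t,\varepsilon>0$. For $k\ge1$, the matrix $(I+\varepsilon\Ld)^{-k}$ is the average of $e^{-\varepsilon u\Ld}$ against the density $u^{k-1}e^{-u}/(k-1)!$. Hence
\[
Y=e^{-t/\varepsilon}\sum_{k\ge0}\frac{(t/\varepsilon)^k}{k!}(I+\varepsilon\Ld)^{-k}
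\]
has $\norm Y_\infty\le\mu$. Checking separately on $\1^\perp$ and on $\1$,
\[
e^{-t(L+\varepsilon I)^{-1}}=Y-(1-e^{-t/\varepsilon})J .
\]
Therefore $\norm{I-e^{-t(L+\varepsilon I)^{-1}}}_\infty\le\mu+2$.

The Bessel function $\mathcal J_1$ has the following two properties \cite{Wat}. First,
\[
1-e^{-t/\lambda}=\int_0^\infty\mathcal J_1(v)e^{-\lambda v^2/(4t)}dv,\qquad\re\lambda>0 .
\]
Second, with $\omega(v)=\cos(v-3\pi/4)$, the difference $\mathcal J_1(v)-\sqrt{2/(\pi v)}\,\omega(v)$ is $O(v^{-3/2})$ at infinity, hence integrable on $(0,\infty)$.

Set $a=1/28$, $t=a^2/4$, $\varepsilon=4/s_0$ and $\rho=a\sqrt{s_0}/2$. Let $g_j=\omega(a\sqrt{\tau_j})$ and $\chi(v)=e_o^Te^{-(v/a)^2L}g$, so that $|\chi|\le1$. Substituting $L+\varepsilon I$ for $\lambda$, we obtain
\[
\mu+C\ge\sqrt{\frac2\pi}\int_0^\infty v^{-1/2}e^{-(v/\rho)^2}\omega(v)\chi(v)\,dv .
\]
Since $|g_j-\omega(a\sqrt s)|\le a|\tau_j-s|/\sqrt s$, condition \eqref{eq:clock} gives $|\chi(v)-\omega(v)|\le1/4$ for $0<v\le2\rho$. In this range
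\[
\omega(v)\chi(v)\ge\omega(v)^2-\tfrac14=\tfrac14-\tfrac12\sin2v .
\]
For $v>2\rho$ the same inequality holds after subtracting $2$ from the right side. The weight $v^{-1/2}e^{-(v/\rho)^2}$ is decreasing, so by the alternating series bound the term $\sin2v$ contributes at most an absolute constant. The other terms contribute
\[
\sqrt{\frac{2\rho}\pi}\left(\frac14\int_0^\infty\frac{e^{-u^2}}{\sqrt u}du-2\int_2^\infty\frac{e^{-u^2}}{\sqrt u}du\right).
\]
The first integral is $\Gamma(1/4)/2>1.8$ and the second is less than $0.005$. Hence $\mu+C\ge cs_0^{1/4}$, and the claim follows because $\mu\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dir}]
(i) For $t>0$ let $f(z)=e^{-t/z}$. With $p=1+y^2$ we have $|f'(x(1+\ii y))|=\frac t{px^2}e^{-t/(px)}$. Thus
\[
V(f)\le\sup_k\int_0^\infty\frac t{p_kx^2}e^{-t/(4p_kx)}dx=4 .
\]
In the notation of \eqref{eq:split}, $e^{-t\Ld}g=Jg+f(\bar L)g_0$. So Lemma~\ref{lem:calculus} gives
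\begin{equation}\label{eq:muLambda}
\mu(\Ld)\le C\sqrt\Lambda
\end{equation}
whenever \eqref{eq:tail} holds. By Proposition~\ref{prop:resolvent}, applied to each $L/x$, we may take $\Lambda=C\sqrt n$.

(ii) Label the nodes $0,\dots,n-1$ in the direction of the jumps, and take $o=0$, $\tau_j=j$, $s_0=n/2$. At time $s\le s_0$ the chain is at $X_s=N_s\bmod n$, where $N_s$ is Poisson with mean $s$. If $N_s<n$ then $X_s=N_s$. Otherwise $|X_s-s|\le n-s\le|N_s-s|$. Hence $\mathbb E|X_s-s|\le\mathbb E|N_s-s|\le\sqrt s$, and Lemma~\ref{lem:clock} applies.
\end{proof}

\begin{remark}
In (i), weight balance is used only to identify $\Ld$ with the group inverse $L^\#$. The same proof gives $\mu(L^\#)\le Cn^{1/4}$ for every strongly connected nonnegative digraph.
\end{remark}

\subsection{Undirected nonnegative network case}

For undirected graphs the spectrum is real, so no mode of $e^{-t\Ld}$ oscillates. The overshoot is nevertheless unbounded. By the \emph{binary tree on $n$ nodes} we mean the graph on $\{1,\dots,n\}$ with unit edges $\{j,\lfloor j/2\rfloor\}$, $j\ge2$.

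\begin{theorem}\label{thm:undir}
There are absolute constants $c,C>0$ such that, for every $n\ge2$:
\begin{enumerate}[label=(\roman*)]
\item every connected, nonnegative, undirected graph on $n$ nodes satisfies $\mu(\Ld)\le C(\log n)^{1/4}$;
\item the binary tree on $n$ nodes satisfies $\mu(\Ld)\ge c(\log n)^{1/4}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We use a theorem of Liskevich and Perelmuter \cite{LP}, see also \cite{HKV}: for $1<p<\infty$, a symmetric Markov semigroup satisfies $\norm{e^{-zL}}_p\le1$ whenever $|\arg z|\le\arccos|1-2/p|$.

Take $p=2+\log n$. The sine of this angle is $2\sqrt{p-1}/p\ge p^{-1/2}$. Cauchy's estimate on the disc with center $s>0$ and radius $sp^{-1/2}$ gives $\norm{sLe^{-sL}}_p\le\sqrt p$. Therefore
\[
\norm{sLe^{-sL}}_\infty\le n^{1/p}\sqrt p\le C\sqrt{\log n}.
\]
Now $\Phi_L(y)=\int_0^\infty e^{-\ii ys}\phi(s)\,ds$, where $\phi(s)=\frac16s^3e^{-s}e_o^Te^{-sL}g$. We have $\phi(0)=0$ and $|\phi'(s)|\le C\sqrt{\log n}\,(s^2+s^3)e^{-s}$. Plancherel's theorem yields $\int_\R y^2|\Phi_L(y)|^2dy\le C\log n$, and by Cauchy--Schwarz
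\begin{equation}\label{eq:highsym}
\int_{|y|\ge N}|\Phi_L(y)|\,dy\le C\sqrt{(\log n)/N}.
\end{equation}
The same applies to each $L/x$, so \eqref{eq:muLambda} holds with $\Lambda=C\sqrt{\log n}$.

(ii) As $\mu\ge1$, we may assume $n\ge3$. The levels $0,\dots,d$ of the tree are complete, where $d=\lfloor\log_2(n+1)\rfloor-1\ge1$. Let $o$ be the root, $\tau_j=\min\{\mathrm{depth}(j),d\}$ and $s_0=d/2$. Let $X_u$ be the chain started at $o$.

Until it first reaches $d$, the depth of $X_u$ increases at rate $2$ and, away from the root, decreases at rate $1$. Up to that time it can be coupled to equal $Y_u=Z_u-\min_{u'\le u}Z_{u'}$, where $Z$ is the difference of independent Poisson processes with rates $2$ and $1$.

Fix $s\le s_0$ and put $\Delta=\sup_{u\le s}|Z_u-u|$. Then $|Y_u-u|\le2\Delta$ for $u\le s$, and Doob's inequality gives $\mathbb E\Delta^2\le12s$. If $2\Delta<d-s$, depth $d$ is not reached by time $s$, so $\tau_{X_s}=Y_s$. Otherwise $|\tau_{X_s}-s|\le d-s\le2\Delta$. In both cases $|\tau_{X_s}-s|\le2\Delta$, so
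\[
\mathbb E|\tau_{X_s}-s|\le2\sqrt{12s}\le7\sqrt s .
\]
Lemma~\ref{lem:clock} completes the proof.
\end{proof}

\subsection{Directed signed network case}

Let $L$ be a normal signed Laplacian with $-L$ eventually exponentially positive. The symmetric part of $\Ld$ is positive semidefinite by \cite[Thm 3]{FA21}, so $\norm{e^{-t\Ld}}\le1$ and
\begin{equation}\label{eq:sqrt}
\mu(\Ld)\le\sqrt n .
\end{equation}
One might expect Theorem~\ref{thm:dir} to extend to those members of this class whose own overshoot is close to $1$. It does not.

\begin{theorem}\label{thm:signed}
For every real $q>1$ there are constants $c_q>0$ and $K_q<\infty$ with the following property. For every $n\ge2$ there is a circulant (hence normal) signed Laplacian $L\in\R^{n\times n}$ such that $-L$ is eventually exponentially positive and
\[
\mu(L)\le K_q,\qquad\mu(\Ld)\ge c_q\,n^{\frac12-\frac1{4q}} .
\]
Moreover, $K_q\to1$ as $q\downarrow1$.
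\end{theorem}

The construction reduces the damping of the slow modes of the directed cycle. It is modeled on the difference schemes for transport equations that are stable in the maximum norm \cite{Th}.

\begin{proof}
For $q\le5/4$ let $\varphi(\theta)=\sin\theta$. For $q>5/4$ let $\varphi$ be a fixed smooth, real, odd, $2\pi$-periodic function equal to $\theta$ on $[-1,1]$. Put
\[
\psi(\theta)=\ii\varphi(\theta)+(1-\cos\theta)^q .
\]
In this proof the constants may depend on $q$, and those in \eqref{eq:psi} and \eqref{eq:dom} are uniform for $q\le5/4$. On $[-\pi,\pi]$,
\begin{equation}\label{eq:psi}
\re\psi(\theta)\ge c|\theta|^{2q},\qquad|\psi'(\theta)-\ii|\le C|\theta|^{2q-1}.
\end{equation}
Let $\theta_k=2\pi k/n$, and let $L$ be the circulant with eigenvalue $\psi(\theta_k)$ on the vector $(e^{\ii j\theta_k})_{j=0}^{n-1}$. It is real because $\psi(-\theta)=\overline{\psi(\theta)}$, and $L\1=0$. By \eqref{eq:psi}, $e^{-tL}\to J>0$.

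\emph{Overshoot of $L$.}
Let $\norm F_{\mathcal A}$ be the sum of the moduli of the Fourier coefficients of a periodic $C^1$ function $F$. Expanding in powers of the cyclic shift shows that
\[
\norm{e^{-tL}}_\infty\le\norm{F_t}_{\mathcal A},\qquad F_t(\theta)=e^{-t\psi(\theta)+\ii\lfloor t\rfloor\theta}.
\]
For $r\ge1$ write $\tilde F(u)=F(u/r)$. Cauchy--Schwarz with the weights $1+j^2/r^2$, followed by Parseval's identity, gives the Carlson--Beurling type bound
\begin{equation}\label{eq:carlson}
\norm F_{\mathcal A}^2\le C\int_{-\pi r}^{\pi r}\bigl(|\tilde F|^2+|\tilde F'|^2\bigr)du,
\end{equation}
with $C$ absolute. Take $r=(1+t)^{1/(2q)}$. By \eqref{eq:psi}, for $|u|\le\pi r$,
\begin{equation}\label{eq:dom}
|\tilde F_t(u)|+|\tilde F_t'(u)|\le C(1+|u|^{2q-1})e^{-c|u|^{2q}} .
\end{equation}
Hence $K_q:=\sup_{t\ge0}\norm{F_t}_{\mathcal A}$ is finite.

To prove $K_q\to1$, it suffices to show that $\norm{F_t}_{\mathcal A}\to1$ along any sequence of pairs $(q,t)$ with $q\downarrow1$ in which $t$ either stays bounded or tends to infinity.

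Suppose $t$ stays bounded. We have $\psi\to1-e^{-\ii\theta}$ in $C^1$, and $e^{-t(1-e^{-\ii\theta})}$ has nonnegative Fourier coefficients summing to one. The claim follows from \eqref{eq:carlson} with $r=1$, applied to $e^{-t\psi}-e^{-t(1-e^{-\ii\theta})}$.

Suppose $t\to\infty$. Then $r\to\infty$, $t/r^{2q}\to1$ and $t/r^3\to0$. So $\tilde F_t$ and $\tilde F_t'$ converge pointwise to $e^{-u^2/2}$ and its derivative. The same is true of the rescaling of $F^0(\theta)=e^{-r^2(1-\cos\theta)}$, which obeys \eqref{eq:dom} with $q=1$. By \eqref{eq:carlson} and dominated convergence, $\norm{F_t-F^0}_{\mathcal A}\to0$. The Fourier coefficients of $F^0$ are nonnegative and sum to one, and the claim follows.

\emph{Overshoot of $\Ld$.}
As $\mu\ge1$, we may assume that $n$ is large in terms of $q$. Let $m=\lfloor\beta n^{1-1/(2q)}\rfloor$ and $t=2\pi m^2/n$, where $\beta>0$ depends only on $q$. For $m<k\le2m$ the angle $\theta_k$ is small, and \eqref{eq:psi} gives $|\psi(\theta_k)-\ii\theta_k|\le C\theta_k^{2q}\le\theta_k/2$. Therefore, if $\beta$ is small enough,
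\begin{equation}\label{eq:phase}
\Bigl|\frac t{\psi(\theta_k)}+\ii\frac{m^2}k\Bigr|\le Ct\theta_k^{2q-2}\le C\beta^{2q}\le\frac14 .
\end{equation}
Consider the vector $g$ with entries
\[
g_j=\sum_{k=m+1}^{2m}e^{\ii(j\theta_k-m^2/k)} .
\]
Van der Corput's inequality \cite[Thm 2.2]{GK} states that if a real $C^2$ function $\sigma$ satisfies $0<\lambda\le|\sigma''|\le8\lambda$ on an interval of length $m$, then the sum of $e^{2\pi\ii\sigma(k)}$ over the integers of that interval is $O(m\lambda^{1/2}+\lambda^{-1/2})$. It applies here with $\lambda=1/(8\pi m)$, so $\norm g_\infty\le C\sqrt m$. By \eqref{eq:phase}, $[e^{-t\Ld}g]_0$ is a sum of $m$ numbers with real part at least $1/2$. Hence $\mu(\Ld)\ge c\sqrt m$.
\end{proof}

\begin{corollary}
Consider normal signed Laplacians with $-L$ eventually exponentially positive.
\begin{enumerate}[label=(\roman*)]
\item For no $\delta>0$ does $\mu(L)\le1+\delta$ imply $\mu(\Ld)=O(n^{1/4})$.
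\item The exponent $1/2$ in \eqref{eq:sqrt} cannot be lowered, even at the price of a factor depending on an upper bound for $\mu(L)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:signed}, take $q$ close to $1$ for (i) and $q$ large for (ii).
\end{proof}

\section{TUSTIN DISCRETIZATION OF LAPLACIAN FLOWS}

The Tustin, or Crank--Nicolson, discretization of $\dot x=-Lx$ with step $h>0$ iterates the matrix
\[
\Gamma_h=\bigl(I-\tfrac h2L\bigr)\bigl(I+\tfrac h2L\bigr)^{-1},
\]
which can have negative entries when $h$ is large. For generators of contraction semigroups on Banach spaces, the norm of the $m$th iterate is $O(\sqrt m)$, and this order is sharp \cite{BT}. The scheme is known to be closely tied to the inverse generator problem, see \cite{BGT21}. For Laplacians, our estimates give the sharp order of
\[
\mu_{\rm d}(L)=\sup_{h>0}\ \sup_{m\ge1}\ \norm{\Gamma_h^m}_\infty
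\]
in terms of the number of nodes. Neither connectivity nor weight balance is needed.

\begin{theorem}\label{thm:tustin}
The supremum of $\mu_{\rm d}(L)$ over all nonnegative digraphs on $n$ nodes lies between $cn^{1/4}$ and $Cn^{1/4}$. Over all nonnegative undirected graphs on $n$ nodes, it lies between $c(\log n)^{1/4}$ and $C(\log n)^{1/4}$.
\end{theorem}

\begin{proof}
For the upper bounds, rescale the weights so that $h=2$. Replacing $L$ by $L+\varepsilon(I-J)$ and letting $\varepsilon\downarrow0$, we may assume strong connectivity. Let $f(z)=\bigl(\frac{1-z}{1+z}\bigr)^m$. For $z=x(1+\ii y)$ with $y\in I_k$,
\[
1+p_kx^2\le|1+z|^2\le8(1+p_kx^2),
\]
and $\bigl|\frac{1-z}{1+z}\bigr|^2=1-4x/|1+z|^2$. Consequently
\[
|f'(z)|\le\frac{2m}{1+p_kx^2}\exp\Bigl(-\frac{(m-1)x}{4(1+p_kx^2)}\Bigr).
\]
The substitution $x\mapsto1/(p_kx)$ shows that the right side has equal integrals over $(0,p_k^{-1/2})$ and $(p_k^{-1/2},\infty)$. Hence
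\[
V(f)\le4m\int_0^1e^{-(m-1)x/8}dx\le64 .
\]
By \eqref{eq:split}, $\Gamma_2^mg=(\xi^Tg)\1+f(\bar L)g_0$. The upper bounds now follow from Lemma~\ref{lem:calculus}, combined with \eqref{eq:high} or \eqref{eq:highsym}.

For the lower bounds, let $L$ be the Laplacian of the directed cycle or of the binary tree. Then $\Gamma_h\1=\1$, while on $\1^\perp$
\[
\Gamma_h=-\bigl(I-\tfrac2h\Ld\bigr)\bigl(I+\tfrac2h\Ld\bigr)^{-1}.
\]
Fix $t>0$, take $h=4m/t$, and let $m\to\infty$ through even values. Then $\Gamma_h^m\to e^{-t\Ld}$, so $\mu_{\rm d}(L)\ge\mu(\Ld)$. Apply Theorems~\ref{thm:dir}(ii) and~\ref{thm:undir}(ii).
\end{proof}

\section{CONCLUSIONS AND FUTURE WORK}

Pseudoinversion preserves eventual exponential positivity of weight balanced Laplacians, but it does not preserve the maximum principle up to any constant factor. For strongly connected, nonnegative, weight balanced digraphs the worst loss has order $n^{1/4}$, and for undirected graphs it has order $(\log n)^{1/4}$. The exponent $1/4$ relies on the weights being exactly nonnegative.

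We have not optimized the constants, and we do not know whether the cycle and the tree are extremal beyond their order of growth. For normal signed Laplacians with $\mu(L)\le K$, Theorem~\ref{thm:signed} shows that the worst exponent exceeds $1/4$ for every $K>1$ and tends to $1/2$ as $K\to\infty$. Its exact dependence on $K$ remains open.

\end{document}
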